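# On the number of bases needed to generate the efficient points of a perturbed bicriteria linear fractional problem

Claude

*Autonomous unpublished manuscript*

## Introduction

The efficient frontier of two linear fractional criteria on a polyhedron is traced by finitely many line segments [3, 9]. Martein [10] generates these segments by a simplex-like method when the first criterion is linear, and reduces the general case to this one by the Charnes–Cooper transformation. Her method varies the level of the linear criterion. It makes a dual pivot when feasibility is lost and a primal pivot when optimality is lost. We ask how many bases it meets when the data are slightly perturbed.

Without perturbation the number can be exponential, even for two linear criteria [11]. For linear criteria, smoothed analysis [12] gives polynomial bounds, because the objective moves in a fixed plane. With $n$ variables, $m$ constraints, unit right-hand side and Gaussian noise of small standard deviation $\sigma$, the best fixed-plane bounds known to us are of order $n^2\sigma^{-2}$ [4] and $n^{13/4}\sigma^{-3/2}$ [6], up to logarithmic factors. The lower bound in [6] is of order $\sigma^{-1/2}$, again up to logarithms. Bach and Huiberts [2] reach the exponent $1/2$ for a simplex method that chooses one of its objectives at random. None of these results covers Martein's method. The gradient of a ratio turns with the current point, so in general there is no such plane, and the efficient set need not lie on edges.

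Our main result concerns any two fixed nonconstant linear fractional criteria, with constraint rows that are independent Gaussian vectors whose means have norm at most 1. For $\sigma\le(3n\ln m)^{-1/2}$, the expected number of efficient bases is

$$O\big(n^{3/2}\,\ln m\;\sigma^{-1}\ln(1/\sigma)\big).$$

The constant does not depend on the criteria, and the feasible region may be unbounded. The exponent of $\sigma$ is optimal: examples with $n,m=O(\ln(1/\sigma))$ have $\Omega(\sigma^{-1}\ln^{-6}(1/\sigma))$ efficient bases in expectation. For two linear criteria, the two results close the gap between the exponents $1/2$ and $3/2$ left in [6].

Counting a path by comparing lengths with angles goes back to [7, 6]. Counting only the bases with large multipliers and large slacks is an idea of [2, 1], and the estimate in Appendix A is of the kind used in [6, 2]. The skew-symmetric form of the optimality conditions is known; see [14]. What we add is a packing theorem for the non-planar efficient path, a dilation of the basic rows that produces large multipliers without randomizing the criteria, and a slack estimate valid along a whole edge.

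## 2. Some properties of the efficient bases

Let $n,m\ge2$, and consider the problem

$$P:\quad \max\,(f_1(x),f_2(x)),\qquad x\in R\cap\Omega,\qquad R=\{x\in\mathbb R^n: Ax\le b\}.$$

Here $A$ has rows $A_1,\dots,A_m$, each $f_j=N_j/D_j$ is a nonconstant ratio of affine functions, and $\Omega=\{D_1>0,\ D_2>0\}$. Usually $R\subset\Omega$, but a perturbation may destroy this inclusion. We write $E$ for the set of efficient points and $f=(f_1,f_2)$.

We use homogeneous coordinates $X=(x,t)$, regard $N_j,D_j$ as vectors of $\mathbb R^{n+1}$, and put $r_i=(-A_i,b_i)$. Define skew-symmetric operators by

$$S_jX=(D_j\cdot X)N_j-(N_j\cdot X)D_j .$$

Where the denominators are positive,

$$Y\cdot S_jX=(D_j\cdot X)(D_j\cdot Y)\,\big(f_j(Y)-f_j(X)\big).\tag{2.1}$$

For $X=(x,1)$, the first $n$ coordinates of $S_jX$ form the vector $D_j(x)^2\nabla f_j(x)$.

A *basis* is a set $I$ of $n-1$ indices whose rows $A_i$ are linearly independent. It determines the plane $H_I=\{X: r_i\cdot X=0,\ i\in I\}$, which corresponds to a line in $\mathbb R^n$. The basis is *efficient at* $x\in R\cap\Omega$ if $X=(x,1)\in H_I$ and there are $\kappa>0$ and $y_i\ge0$ such that

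$$u:=(\kappa S_1+S_2)X=-\sum_{i\in I}y_ir_i\ne0.\tag{2.2}$$

Both sides are orthogonal to $X$, so it suffices to check the first $n$ coordinates. Thus (2.2) is the Kuhn–Tucker condition with multipliers supported on $I$. It gives $u\cdot(x',1)\le0$ for all $x'\in R$, and hence $x\in E$ by (2.1).

**We denote by $\nu$ the number of bases that are efficient at some point.**

In (2.2) the vector $u$ is orthogonal to $H_I$. The skew form $\kappa S_1+S_2$ therefore has a nontrivial kernel on this plane, and so vanishes on it. Consequently, if $S_1$ does not vanish on $H_I$, then $\kappa$ is determined by $H_I$.

To relate $\nu$ to the method of [10], consider

$$P(\alpha):\quad \max f_2(x),\qquad x\in R,\quad f_1(x)=\alpha .$$

A basis $I$ is *optimal* for $P(\alpha)$ if the equations $A_ix=b_i$ $(i\in I)$ and $N_1(x)=\alpha D_1(x)$ have a unique solution $x$, this solution lies in $R$, and

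$$\nabla f_2(x)+\lambda\nabla f_1(x)=\sum_{i\in I}y_iA_i\qquad\text{for some }y\ge0,\ \lambda\in\mathbb R.\tag{2.3}$$

For linear $f_1$ these are the feasibility and optimality tests of [10].

**Theorem 2.1** Suppose that $R\subset\Omega$, that $R$ has a vertex, and that $\nabla f_1,\nabla f_2$ are linearly independent at every point of $R$. Then i) and ii) hold.

i) If $(\alpha,z)\in f(E)$ and $z<\sup_Rf_2$, then $P(\alpha)$ has an optimal basis, and each of its optimal bases is efficient.

ii) The frontier $f(E)$ is the union of at most $\nu$ arcs of graphs of linear fractional functions, possibly reduced to points, and at most one further point. The set $E$ has at most $\nu+1$ connected components.

**Proof.** i) The linear program $\max\{N_2(x)-zD_2(x): x\in R,\ N_1(x)=\alpha D_1(x)\}$ has value $0$, and its feasible region has a vertex. It therefore has a primal and dual feasible basis containing the equation. This gives an optimal basis of $P(\alpha)$.

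Now take any optimal basis, with basic solution $x$. By (2.1) and (2.3), $x$ solves $P(\alpha)$, so $f(x)=(\alpha,z)$. Choose $x'\in R$ with $f_2(x')>z$. Efficiency forces $f_1(x')<\alpha$. Multiplying (2.3) by $x'-x$ and using (2.1) gives $\lambda>0$. The left side of (2.3) is nonzero by independence, so (2.2) holds.

ii) If $f_1$ is not constant on the line of $I$, then $\kappa$ is unique. The points at which $I$ is efficient then form an interval, on which $f_2$ is a linear fractional function of $f_1$. If $f_1$ is constant on the line of an efficient basis, then so is $f_2$. By i), these sets account for every efficient value except possibly the one that maximizes $f_2$. The assertion on components follows because each set $R\cap f^{-1}(\alpha,z)$ is convex. ∎

For $f_1=a^Tx$ and $f_2=(c^Tx+c_0)/(d^Tx+d_0)$, the gradients are independent whenever $a,c,d$ are. Under the hypotheses of Theorem 2.1, the method of [10] thus meets at most $\nu$ distinct bases while it lowers the level from its initial value $\alpha_0$, before the maximum of $f_2$ is reached. The preliminary search for $\alpha_0$ is not counted here.

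**Example 2.1** In Example 5.1 of [10], $f_1=-2x_1+x_2$ and $f_2=x_1/(x_1+x_2+4)$. The constraints are $-x_1+x_2\le2$, $-x_1+2x_2\le8$ and $x\ge0$. Condition (2.2) reads

$$\kappa(-2,1)+(x_2+4,\,-x_1)=yA_i,\qquad y>0 .$$

It holds on the first constraint with $\kappa=6$, on part of the second with $\kappa=16/3$, and on part of the axis $x_2=0$ with $\kappa=2$. Hence $\nu=3$, and $\kappa$ decreases together with $f_1$. The next section exploits this monotonicity.

## 3. A packing theorem

Let $0<\eta\le1$. A family of pairs of nonzero vectors $(X_i,u_i)$, $i=1,\dots,K$, is *$\eta$-separated* if

$$u_i\cdot X_i=0,\qquad -u_i\cdot X_j\ge\eta\,|u_i|\,|X_j|\quad(i\ne j).$$

The property is preserved by positive rescaling of the vectors, and by exchanging the roles of the $X_i$ and the $u_i$.

**Lemma 3.1** Suppose that, in an $\eta$-separated family, all the vectors $X_i/|X_i|$ lie within distance $\eta/4$ of one subspace of dimension at most 3. Then $K\le8\eta^{-1/2}$. The same holds with $u_i$ in place of $X_i$.

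**Proof.** Assume that $K\ge3$, that all vectors are unit vectors, and that the subspace has dimension 3. Let $X_i',u_i'$ be their projections on it. Then

$$|X_i'|\ge\tfrac34,\qquad |u_i'\cdot X_i'|\le\tfrac\eta4,\qquad -u_i'\cdot X_j'\ge\tfrac{3\eta}4\quad(i\ne j).$$

Remove from $u_i'$ its component along $X_i'$, which has length at most $\eta/3$, and normalize all vectors. We obtain an $(\eta/3)$-separated family of unit vectors in $\mathbb R^3$, again denoted $(X_i,u_i)$.

The $X_i$ are the vertices of a convex spherical polygon, and we number them cyclically. Each $u_i$ lies on the side of the polar polygon dual to $X_i$, so the $u_i$ occur in the same cyclic order. Both polygons have perimeter at most $2\pi$. Since

$$(u_{i+1}-u_i)\cdot(X_{i+1}-X_i)\ge 2\eta/3,$$

the Cauchy–Schwarz inequality gives $K\sqrt{2\eta/3}\le2\pi$. ∎

For two ratios the vectors (2.2) lie in a space of dimension 4. There a separated family can have order $\eta^{-1}$ members, as points on a two-dimensional sphere show. The special form of (2.2) restores the exponent $1/2$.

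**Theorem 3.2** Let $(X_i,u_i)$, $i=1,\dots,K$, be $\eta$-separated, with $D_1\cdot X_i>0$ and $u_i=(\kappa_iS_1+S_2)X_i$. Then

$$K\le C\eta^{-1/2}\ln(2/\eta),$$

where $C$ is an absolute constant. If $N_1,D_1,N_2,D_2$ are linearly dependent, then $K\le8\eta^{-1/2}$.

**Proof.** Let $V$ be the span of $N_1,D_1,N_2,D_2$. Projecting each $X_i$ on $V$ changes neither $u_i$ nor the scalar products, and does not increase $|X_i|$. So we may assume $X_i\in V$. If $\dim V\le3$, Lemma 3.1 applies. Assume then that $\dim V=4$.

Let $V_1$ be the span of $N_1,D_1$, and let $B$ be $S_2$ followed by the orthogonal projection on $V_1^\perp$. This operator is nonzero. Multiplying $S_2$ and all the $\kappa_i$ by one positive number, we may assume $\|B\|=1$. Since $S_1X_i\in V_1$, the projection of $u_i$ on $V_1^\perp$ is $BX_i$. Put $\tau_i=|u_i|/|X_i|$. We distinguish three cases.

a) $\tau_i\ge4/\eta$. Then $u_i/|u_i|$ is within $|BX_i|/|u_i|\le\eta/4$ of $V_1$. By Lemma 3.1 there are at most $8\eta^{-1/2}$ such indices.

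b) $\tau_i\le\eta/4$. Let $v\in V$ be a unit right singular vector of $B$ for the singular value 1. Then

$$|v\cdot X_i|\le|BX_i|\le|u_i|\le\tfrac\eta4|X_i|.$$

So $X_i/|X_i|$ is within $\eta/4$ of the three-dimensional space $V\cap v^\perp$. Again there are at most $8\eta^{-1/2}$ such indices.

c) The remaining indices fall into $O(\ln(2/\eta))$ classes of the form $\tau\le\tau_i<2\tau$. We show that each class has $O(\eta^{-1/2})$ members.

Normalize by $D_1\cdot X_i=1$, and put $\alpha_i=f_1(X_i)$. The terms containing $S_2$ cancel by skew-symmetry, so (2.1) gives

$$-u_i\cdot X_j-u_j\cdot X_i=(\kappa_j-\kappa_i)(\alpha_j-\alpha_i).\tag{3.1}$$

Denote this quantity by $\rho_{ij}^2$, with $\rho_{ij}\ge0$. For distinct members of a class,

$$2\eta\tau|X_i||X_j|\le\rho_{ij}^2\le4\tau|X_i||X_j|.$$

With $e_i=(4\tau)^{1/4}|X_i|^{1/2}$ and $\beta=\sqrt{\eta/2}$, this becomes

$$\beta e_ie_j\le\rho_{ij}\le e_ie_j.\tag{3.2}$$

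Since (3.1) is positive, we can order the class so that $\kappa_i$ and $\alpha_i$ both increase strictly. By Cauchy–Schwarz, $\rho_{il}\ge\rho_{ij}+\rho_{jl}$ whenever $j$ lies between $i$ and $l$.

Give the label $0$ to a member with least $e_i$. Suppose that on one side of it there are at least $2h$ members, with $h\ge1$, and label them $1,2,\dots$ outwards. Put $s_j=\rho_{0j}$. Summing the lower bounds in (3.2) gives

$$s_h\ge h\beta e_0^2.$$

The upper bound in (3.2) gives $e_j\ge s_j/e_0$. Hence

$$s_{j+1}-s_j\ge\beta e_je_{j+1}\ge\beta s_js_{j+1}/e_0^2,\qquad\text{that is,}\qquad \frac1{s_j}-\frac1{s_{j+1}}\ge\frac{\beta}{e_0^2}.$$

Summing over $j=h,\dots,2h-1$ gives $1/s_h\ge h\beta/e_0^2$. The two estimates for $s_h$ imply $h\beta\le1$. The class therefore has at most $4/\beta+3$ members. ∎

## 4. On the expected number of efficient bases

The criteria are now fixed and the constraints are random. We treat the two usual models.

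**(M1)** The vectors $(A_i,b_i)$ are independent Gaussian vectors with covariance $\sigma^2\mathrm{Id}$ and means of norm at most 1.

**(M2)** All $b_i$ equal 1. The $A_i$ are independent Gaussian vectors with covariance $\sigma^2\mathrm{Id}$ and means of norm at most 1.

Put

$$L=3n\ln m,\qquad \Lambda=2+2\sqrt{2\ln m},\qquad g=\frac{\sigma}{2\Lambda L},\qquad \delta=\frac{\sigma}{10\sqrt{nL}} .$$

Note that $L\ge n+1$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

To apply Theorem 3.2, we must show that an efficient basis often has

I) a point at which all the other constraints have large slack;

II) large multipliers at that point.

The next two lemmas serve these purposes.

**Lemma 4.1** Let $\xi_j$ be at most $m$ independent Gaussian vectors in a Euclidean plane, with covariance $\sigma^2\mathrm{Id}$ and arbitrary means. Let $\Gamma$ be an arc of the unit circle contained in an open half-plane through the origin. Put

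$$F(s)=\Pr[\text{some }X\in\Gamma\text{ satisfies }\xi_j\cdot X\ge s\text{ for all }j].$$

Then $F(0)\le e^2F(g)+5me^{-L}$.

**Proof.** By scaling and monotone approximation, assume that $\sigma=1$ and that $\Gamma=\{X(\vartheta):\vartheta_0\le\vartheta\le\vartheta_1\}$ is closed and parametrized by angle. Put

$$t_j(\vartheta)=\mathbb E\,\xi_j\cdot X(\vartheta),\qquad v_j(\vartheta)=\mathbb E\,(\xi_j\cdot X'(\vartheta))_+\le|t_j'(\vartheta)|+1 .$$

Fix $s\ge0$. The function $\xi_j\cdot X(\vartheta)$ crosses the level $s$ upwards at $\vartheta$ exactly when $\xi_j=sX(\vartheta)+vX'(\vartheta)$ with $v>0$. The map $(\vartheta,v)\mapsto\xi_j$ is injective, with Jacobian $v$. So the place of this crossing has density $\varphi(t_j-s)v_j$.

The points of $\Gamma$ satisfying all the inequalities form an interval. If it is nonempty, then almost surely its left end is either $\vartheta_0$ or the upward crossing of exactly one $\xi_j$. By independence,

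$$F(s)=\prod_j\Phi\big(t_j(\vartheta_0)-s\big)+\sum_j\int_{\vartheta_0}^{\vartheta_1}\varphi(t_j-s)\,v_j\prod_{l\ne j}\Phi(t_l-s)\,d\vartheta.\tag{4.1}$$

Take $s=0$, and discard the following parts of (4.1).

- Discard the first term if it is below $e^{-L}$.
- In the $j$-th integral, discard the set where the product is below $e^{-L}$. This costs at most $e^{-L}$, since $\int\varphi(t_j)v_j\le1$.
- In the $j$-th integral, discard the set where $t_j<-\sqrt{2L}$. The function $t_j$ has at most two monotone pieces, so this costs at most $2\Phi(-\sqrt{2L})+\pi\varphi(\sqrt{2L})\le3e^{-L}$.

The total cost is at most $5me^{-L}$. In what remains, replacing $s=0$ by $s=g$ multiplies each product by at least $e^{-1}$, by Lemma A.1. It multiplies the factor $\varphi(t_j)$ by $\exp(gt_j-g^2/2)\ge e^{-1}$. ∎

**Lemma 4.2** Let $\sigma\le L^{-1/2}$, $k=n-1$ and $p\le n+1$. Let $W=\bar W+\sigma Z$ be a $k\times p$ matrix, where $Z$ has independent standard normal entries and the rows of $\bar W$ have norm at most 1. Let $T$ be the map that dilates the rows of a matrix from their centroid by the factor $1+\delta$. Then every measurable function $\psi$ with values in $[0,1]$ satisfies

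$$\mathbb E\,\psi(TW)\le e\,\mathbb E\,\psi(W)+2e^{-L}.$$

**Proof.** We have $TW=W+\delta JW$, where $J$ is the orthogonal projection that subtracts the centroid. Its rank on the space of matrices is $\ell=(k-1)p\le n^2$, so $\det T=(1+\delta)^\ell$. Let $q$ be the density of $W$. With Frobenius norms and products,

$$\ln\frac{q(TW)\det T}{q(W)}=\ell\ln(1+\delta)-\delta|JZ|^2-\frac\delta\sigma\langle Z,J\bar W\rangle-\frac{\delta^2}{2\sigma^2}|JW|^2.\tag{4.2}$$

Since $|J\bar W|^2\le n$, the Gaussian tail bound and the chi-square bound [8, Lemma 1] show that, outside an event of probability $2e^{-L}$,

$$\langle Z,J\bar W\rangle\le\sqrt{2nL},\qquad |JZ|^2\le\ell+2\sqrt{\ell L}+2L\le2n^2+3L .$$

When these inequalities hold, (4.2) is at least

$$-\frac{\ell\delta^2}2-\delta\,(2n\sqrt L+2L)-\frac{\delta\sqrt{2nL}}\sigma-\delta^2\Big(\frac n{\sigma^2}+2n^2+3L\Big).$$

We have $\delta\le1/(10\sqrt n\,L)$ and $L\ge n$. The four terms therefore have absolute values at most $0.01$, $0.4$, $0.15$ and $0.06$, and (4.2) is at least $-1$. The assertion follows from the change of variables

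$$\mathbb E\,\psi(W)=\int\psi(TW)\,q(TW)\det T\,dW.\qquad∎$$

**Theorem 4.3** There is an absolute constant $C$ with the following property. For any two fixed nonconstant linear fractional criteria, in either model (M1) or (M2), and for $0<\sigma\le(3n\ln m)^{-1/2}$,

$$\mathbb E\,\nu\le C\,n^{3/2}\,\ln m\;\frac{\ln(1/\sigma)}{\sigma}.$$

If $N_1,D_1,N_2,D_2$ are linearly dependent, the factor $\ln(1/\sigma)$ may be omitted. For larger $\sigma$, the same bounds hold with $\sigma$ replaced by $(3n\ln m)^{-1/2}$.

**Proof.** The last assertion follows from the others by rescaling the rows in (M1), or the variables in (M2). So let $\sigma\le L^{-1/2}$. We may also assume $m\ge n-1$, since otherwise there are no bases.

For $X=(x,t)$, put $\|X\|=|X|$ in (M1) and $\|X\|=|x|$ in (M2). Fix a set $I$ of $k=n-1$ indices. Almost surely $I$ is a basis. Almost surely, too, $S_1$ does not vanish on $H_I$, because $\det(N_1,D_1,(r_i)_{i\in I})$ is a nonzero polynomial in the random entries. On $H_I$ the function $\|\cdot\|$ is a Euclidean norm.

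Let $\mathcal S_I$ be the event that some $X\in H_I$, with $t>0$ and $D_1\cdot X,\ D_2\cdot X>0$, satisfies (2.2) and

$$r_j\cdot X\ge g\|X\|\qquad(j\notin I).$$

Let $\mathcal M_I$ be the event that this happens with multipliers satisfying

$$y_i\ge\frac{\delta}{2n}\sum_{l\in I}y_l\qquad(i\in I).$$

Call $I$ *good* if $\mathcal M_I$ holds and $|r_i|\le5$ for all $i\in I$.

*Slacks.* Condition on the rows in $I$. They determine $H_I$ and the only possible value of $\kappa$. Consider the unit vectors of $H_I$ that have $t>0$ and positive denominators, and that satisfy (2.2). They form an arc $\Gamma$, possibly empty, because the cone generated by the $r_i$, $i\in I$, is convex and pointed. The other rows restrict to independent Gaussian linear forms on $H_I$, with covariance $\sigma^2\mathrm{Id}$ for the norm $\|\cdot\|$. Lemma 4.1 gives

$$\Pr[I\text{ is efficient}]\le e^2\Pr[\mathcal S_I]+5me^{-L}.\tag{4.3}$$

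*Multipliers.* Let $r_*$ be the centroid of the rows in $I$, and replace these rows by

$$r_i'=r_i+\delta(r_i-r_*).$$

In (M2) their last coordinates remain equal to 1. In both models their span, and hence $H_I$, is unchanged. Put $Y=\sum_{i\in I} y_i$ and

$$y_i'=\frac{y_i+\delta Y/k}{1+\delta}.$$

Then

$$\sum_{i\in I} y_i'=Y,\qquad \sum_{i\in I} y_i'r_i'=\sum_{i\in I} y_ir_i,\qquad y_i'\ge\frac{\delta}{2n}Y.$$

Thus, if $\mathcal S_I$ holds before the dilation, then $\mathcal M_I$ holds after it, with the same $X$ and $\kappa$. Apply Lemma 4.2, taking for $\psi$ the probability of $\mathcal M_I$ given the rows in $I$. We obtain

$$\Pr[\mathcal S_I]\le e\Pr[\mathcal M_I]+2e^{-L}.\tag{4.4}$$

The noise in a given row has norm at most $\sigma(\sqrt{n+1}+\sqrt{2L})\le1+\sqrt2$, except with probability $e^{-L}$. Hence

$$\Pr[\mathcal M_I]\le\Pr[I\text{ is good}]+ne^{-L}.$$

Combine this with (4.3) and (4.4), and sum over the at most $m^{n-1}$ sets $I$. Since $e^{-L}=m^{-3n}$,

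$$\mathbb E\,\nu\le e^3\,\mathbb E\,[\text{number of good bases}]+O(1).\tag{4.5}$$

*Counting the good bases.* For each good basis choose a pair $(X,u)$ witnessing $\mathcal M_I$. Then $|u|\le5Y$. Also $|X|\le5\|X\|$; in (M2) this follows from $t=A_i\cdot x$ for $i\in I$.

Let $I'\ne I$ be another good basis, with pair $(X',u')$. There is an index in $I\setminus I'$, and all the slacks at $X'$ are nonnegative. Therefore

$$-u\cdot X'=\sum_{i\in I}y_i\,r_i\cdot X'\ge\frac{\delta}{2n}\,Y\,g\,\|X'\|\ge\frac{\delta g}{50n}\,|u|\,|X'|.$$

The chosen pairs are thus $\eta$-separated, with $\eta=\delta g/(50n)$. We have

$$\eta^{-1/2}=O(n^{3/2}\ln m/\sigma).$$

Since $n\le L\le\sigma^{-2}$, we also have $\ln(2/\eta)=O(\ln(1/\sigma))$. Theorem 3.2 bounds the number of good bases for every outcome, and (4.5) gives both assertions. ∎

**Remark 4.1** No assumption is made on the size or the conditioning of the criteria. The theorem therefore remains true if they are random, provided that they are independent of the constraints. On the event that the hypotheses of Theorem 2.1 hold, $\nu+1$ also bounds the number of arcs of the frontier and the number of components of $E$.

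## 5. An example

The following family shows that the exponent of $\sigma$ cannot be improved. It is built on the classical approximation of a parabola by iterated tent maps (see [13]). Related polytopes are used for lower bounds in [5, 6].

**Theorem 5.1** In each of the models (M1) and (M2), and for every sufficiently small $\sigma$, there is an instance with $n,m=O(\ln(1/\sigma))$ and two linear criteria such that, with probability at least $1/2$,

$$\nu\ge\frac{c_1}{\sigma\ln^6(1/\sigma)},$$

where $c_1>0$ is an absolute constant. The same is true for an instance in which $f_1$ is linear and $N_1,D_1,N_2,D_2$ are linearly independent.

**Proof.** Let $k\ge2$ and $n=k+1$. In the variables $w_0,\dots,w_k$, take the $m=2k$ constraints

$$w_j-w_{j-1}\le0,\qquad w_j+w_{j-1}\le2^{1-j}\qquad(j=1,\dots,k),$$

and the criteria

$$f_1=w_0,\qquad f_2=-2w_0+\sum_{j=1}^k2^{-j}w_j .$$

For $\epsilon\in\{1,-1\}^k$, let $I_\epsilon$ be the basis with rows $w_j-\epsilon_jw_{j-1}$.

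*Slacks.* Put $w_k=2^{-k-1}$, and determine $w_{k-1},\dots,w_0$ by making the constraints of $I_\epsilon$ tight. Downward induction gives

$$2^{-k-1}\le w_j\le2^{-j}-2^{-k-1}.$$

The other constraint of level $j$ therefore has slack $2^{1-j}-2w_j\ge2^{-k}$.

*Multipliers.* Condition (2.2) reads

$$y_k=2^{-k},\qquad y_j=2^{-j}+\epsilon_{j+1}y_{j+1}\quad(1\le j<k),\qquad \kappa=2-\epsilon_1y_1 .$$

Downward induction gives $2^{-k}\le y_j\le2^{1-j}-2^{-k}$, and so $1\le\kappa\le3$. Hence all $2^k$ bases $I_\epsilon$ are efficient.

*Stability.* Let $M$ be the matrix formed by the row $w_0$ and the rows of $I_\epsilon$. The point and the multipliers above solve linear systems with matrices $M$ and $M^T$, and the entries of the solutions are at most 3 in absolute value. Since $M$ is bidiagonal with entries $\pm1$, all entries of $M^{-1}$ belong to $\{0,1,-1\}$.

Suppose that every coefficient and right-hand side of the constraints changes by at most $\Delta$, where $n^2\Delta\le1/2$. The inverses of the new matrices $M$ and $M^T$ have maximum row sums at most $2n$. Keeping $w_0$ fixed, the point, its slacks and the multipliers therefore change by $O(n^2\Delta)$.

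The same estimate holds if $f_2$ is also divided by $1+d^Tw$, with $|d|_\infty\le\Delta$. Indeed, the denominator is positive at the new point, and $D_2^2\nabla f_2$ changes there by $O(n\Delta)$ in each coordinate. We may choose $d$ independent of the two original gradients.

Consequently, there is an absolute constant $c_2>0$ such that all the $I_\epsilon$ remain efficient, with positive slacks and multipliers, whenever $k^2\Delta\le c_22^{-k}$.

*Normalization.* Move the origin to the point $w_j=-2j$, at which all slacks lie in $[2,4k]$. Divide each constraint by its slack there. The right-hand sides become 1 and the rows have norm less than 1, as (M2) requires. For (M1), divide once more by 2.

With probability at least $1/2$, all the $O(k^2)$ noise terms are $O(\sigma\sqrt k)$. Returning to the original form of the constraints, we may then take $\Delta=O(k^{7/2}\sigma)$. So $\nu\ge2^k$ provided that $k^{11/2}2^k\sigma$ is below a suitable absolute constant. The largest such $k$ gives the assertion. ∎

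In particular, no bound of the form $\mathrm{poly}(n,m)\,\sigma^{-\beta}$ with $\beta<1$ can replace that of Theorem 4.3. We do not claim that the power of $n$ or the logarithmic factors are optimal. Nor do we determine the exponent of $\sigma$ when $n$ is fixed.

## 6. The bicriteria linear problem

When both criteria are linear, the efficient bases describe part of a planar projection of $R$. Our results then apply to the quantity studied in [12, 4, 6].

**Theorem 6.1** In either model, for $0<\sigma\le(3n\ln m)^{-1/2}$, the orthogonal projection of $R$ on any fixed two-dimensional plane has $O(n^{3/2}\ln m/\sigma)$ edges in expectation. For all sufficiently small $\sigma$, there are instances with $n,m=O(\ln(1/\sigma))$, and a fixed plane, for which this expectation is $\Omega(\sigma^{-1}\ln^{-6}(1/\sigma))$.

**Proof.** Let $a,c$ span the plane. An outer normal of an edge of the projection is a combination of $a$ and $c$ that is maximized on a face of $R$ of positive dimension. It is therefore a nonnegative combination of at most $n-1$ independent rows that are tight on this face.

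Almost surely, the span of fewer than $n-1$ rows meets the plane only at the origin. Almost surely, too, the span of $n-1$ rows meets it in a line containing neither $a$ nor $c$. Each edge thus gives an efficient basis for one of the four problems with criteria $(\pm a^Tx,\pm c^Tx)$, and distinct edges give distinct bases. Since $D_1=D_2=1$, Theorem 4.3 applies without the factor $\ln(1/\sigma)$.

In the linear instance of Theorem 5.1, each basis $I_\epsilon$ has positive multipliers and positive slacks. It therefore defines an edge of $R$ exposed by a combination of the two criteria, and $w_0$ varies along this edge. These $2^k$ edges project onto distinct edges. ∎

**Remark 6.1** The lower bound is compatible with the exponent $1/2$ of [2], where one of the objectives is chosen at random by the algorithm. A method that generates the whole efficient set has no such choice.

## Appendix A (A Gaussian estimate)

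**Lemma A.1** Let $L,\Lambda$ be as in Section 4, and let $s_0=1/(2\Lambda L)$. If at most $m$ real numbers $t_j$ satisfy $\prod_j\Phi(t_j)\ge e^{-L}$, then

$$\prod_j\Phi(t_j-s_0)\ge e^{-1}\prod_j\Phi(t_j).$$

**Proof.** Put $h=-\ln\Phi$. We first show that

$$\varphi(t)/\Phi(t)\le\Lambda h(t)+1/m\qquad\text{for all real }t.$$

We use the standard inequality $1-\Phi(t)\ge\varphi(t)/(1+t)$, valid for $t\ge0$.

- For $t\ge\sqrt{2\ln m}$, we have $\varphi/\Phi\le2\varphi\le1/m$.
- For $0\le t\le\sqrt{2\ln m}$, we have $h\ge1-\Phi$, so $\varphi/\Phi\le2\varphi\le2(1+t)h\le\Lambda h$.
- For $t\le0$, we have $h\ge\ln2+t^2/2$, so $\varphi/\Phi\le1+|t|\le3h\le\Lambda h$.

It follows that $G(s)=\sum_jh(t_j-s)$ satisfies $G(0)\le L$ and $G'\le\Lambda G+1$. As long as $G\le L+1$, we have $G'\le2\Lambda L$. Hence $G(s_0)\le G(0)+1$. ∎

## REFERENCES

[1] BACH E. - BLACK A.E. - HUIBERTS S. - KAFER S.: "Beyond Smoothed Analysis: Analyzing the Simplex Method by the Book". arXiv:2510.21613, 2025.

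[2] BACH E. - HUIBERTS S.: "Optimal Smoothed Analysis of the Simplex Method". arXiv:2504.04197, 2025.

[3] CHOO E.U. - ATKINS D.R.: "Bicriteria Linear Fractional Programming". J.O.T.A., vol. 36, 1982, pp. 203-220.

[4] DADUSH D. - HUIBERTS S.: "A Friendly Smoothed Analysis of the Simplex Method". SIAM Journal on Computing, vol. 49, 2020.

[5] GOLDFARB D.: "Worst Case Complexity of the Shadow Vertex Simplex Algorithm". Technical report, Columbia University, 1983.

[6] HUIBERTS S. - LEE Y.T. - ZHANG X.: "Upper and Lower Bounds on the Smoothed Complexity of the Simplex Method". Proceedings of STOC, 2023.

[7] KELNER J.A. - SPIELMAN D.A.: "A Randomized Polynomial-Time Simplex Algorithm for Linear Programming". Proceedings of STOC, 2006.

[8] LAURENT B. - MASSART P.: "Adaptive Estimation of a Quadratic Functional by Model Selection". Annals of Statistics, vol. 28, 2000, pp. 1302-1338.

[9] MALIVERT C. - POPOVICI N.: "Bicriteria Linear Fractional Optimization". In *Optimization*, Springer, 2000.

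[10] MARTEIN L.: "On Generating the Set of All Efficient Points of a Bicriteria Linear Fractional Problem". Report n. 13, Dipartimento di Statistica e Matematica Applicata all'Economia, Pisa, 1988.

[11] MURTY K.G.: "Computational Complexity of Parametric Linear Programming". Mathematical Programming, vol. 19, 1980, pp. 213-219.

[12] SPIELMAN D.A. - TENG S.-H.: "Smoothed Analysis of Algorithms: Why the Simplex Algorithm Usually Takes Polynomial Time". Journal of the ACM, vol. 51, 2004, pp. 385-463.

[13] YAROTSKY D.: "Error Bounds for Approximations with Deep ReLU Networks". Neural Networks, vol. 94, 2017, pp. 103-114.

[14] YEN N.D. - PHUONG T.D.: "Connectedness and Stability of the Solution Set in Linear Fractional Vector Optimization Problems". In *Vector Variational Inequalities and Vector Equilibria*, Kluwer, 2000.
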